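# Top-$K$ Subset Bandits without Continuity: Minimax Regret under Ordinal Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a top-$K$ subset bandit, an agent repeatedly picks $K$ of $N$ independent arms and sees only a non-linear function of their outcomes. Existing guarantees for an unknown reward function combine ordinal assumptions (symmetry, strict monotonicity, stochastic dominance) with a bi-Lipschitz assumption. We ask what the ordinal assumptions achieve alone. We determine the minimax regret for all $N$, $K$ and horizons $T$, up to a factor polynomial in $K$ and $\log T$. For fixed $K\ge2$ it is

$$\tilde\Theta\Big(\min\Big\{T,\ \ N^{\frac1{2K+1}}T^{\frac{2K}{2K+1}},\ \ \sqrt{N^{K-1}T}+N^{\frac1{2K}}T^{1-\frac1{2K}},\ \ \sqrt{N^KT}\Big\}\Big).$$

Learning therefore begins after about $N$ steps rather than $N^K$, however flat or discontinuous the reward function is. The algorithm combines sample means with Mann–Whitney comparisons and uses $O(N)$ space.

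## 1 Introduction

A team, a product bundle or a group of servers is often judged by one number that combines the random contributions of its members. Choosing such a group online is a Combinatorial Multi-Armed Bandit (CMAB) problem with aggregate feedback. If each group is treated as a separate arm, nothing is guaranteed until about $\binom NK$ steps have passed.

Agarwal, Aggarwal, Quinn and Umrawal (2021a) avoid this cost under five assumptions. Three are ordinal: the reward function is symmetric, it is strictly increasing, and the arms are ordered by stochastic dominance. The other two make the expected reward bi-Lipschitz in the arm means, with a constant $U$. Their algorithm, CMAB-SM, has regret $\tilde O(U^3K^{1/2}N^{1/3}T^{2/3})$. The ordinal assumptions identify the best action, while the rate comes from $U$. We ask whether any rate survives when $U$ is removed.

One might expect not. Adding $10^{-100}\sum_jx_j$ makes any monotone function strictly increasing, so strictness seems to have no quantitative value. This is correct when the feedback is a coin whose bias is the reward (Proposition 10). The model of Agarwal et al., however, applies the function to the realized outcomes and adds no further noise. We show that this feature changes the answer. If two improvements are worth much more together than separately, then one of them alone must visibly change the rank of the reward.

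### 1.1 Our Contributions

1. We prove that a pool of arms which look alike in both mean and rank consists, on average, of near-optimal actions. No continuity constant appears in this bound.
2. We give an $O(N)$-space algorithm, CMAB-RS. To our knowledge, the only earlier bound for this class is the generic $O\big(\sqrt{\binom NKT}\big)$. For fixed $K$, we improve it polynomially whenever $T=N^\tau$ with $1<\tau<K+1$.
3. We prove matching lower bounds, which hold even when the reward function is known. For $K\ge3$ there are four sublinear regimes.
4. We show that, for fixed $K$, finding an action with expected gap $\varepsilon$ takes $\tilde\Theta(\min\{N\varepsilon^{-2K},N^K\varepsilon^{-2}\})$ plays.

### 1.2 Key techniques

We associate an *overlap* $w$ with two stochastically ordered laws. The interaction between two upgrades from the worse law to the better one is at most $2w$. A single upgrade raises the chance of beating a random action by at least order $w^K$, for fixed $K$ and a large pool. Sample means thus control the additive part of the regret, and comparisons control the rest.

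For the lower bound, we pack about $M^K$ lattice cells into a line so that the reward has a smooth density. One good arm shifts this density by about $M^{-K}$ of its width, while $K$ good arms shift it by about $1/M$.

### 1.3 Related Work

The closest works are Agarwal et al. (2021a) and their later algorithm DART (2021b). DART has regret $\tilde O(K\sqrt{NKT})$ and permits correlated arms, but its bound also depends on a bi-Lipschitz constant. Rejwan and Mansour (2020) treat the sum of the outcomes. Simchowitz, Jamieson and Recht (2016) treat the maximum of Bernoulli outcomes. From Simchowitz et al. and DART we borrow the scheme of scoring an arm by random actions that contain it, and then accepting or rejecting it.

Chen, Han and Wang (2021) prove that regret of order $\sqrt{N^KT}$ is unavoidable for non-polynomial rewards in the adversarial setting. They note that stochastic dominance excludes their construction. Cohen, Schmidt-Kraepelin and Mansour (2021) rank players by duels between random teams, with a statistic close to our comparison score. Their stochastic bounds depend on a gap in that statistic. Our task is to control the loss in expected reward when no gap exists.

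When individual outcomes are observed, $\tilde O(\sqrt T)$ regret is known for broad classes of monotone objectives (Chen et al., 2016; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026). That feedback is unavailable here. Our SCAN subroutine is a variant of the constant-space algorithm of Liau et al. (2018).

### 1.4 Organization

Section 2 defines the model and Section 3 the algorithm. Section 4 gives the regret analysis, and Section 5 concludes. Every outlined proof is completed in the appendices.

## 2 Problem Formulation and Assumptions

### 2.1 Problem Setup

Let $2\le K<N$. Arm $i\in[N]$ has an unknown law $P_i$ on $[0,1]$, and outcomes are independent across arms and time. An action $\mathbf a$ is a set of $K$ distinct arms. Playing it reveals only the reward

$$r_{\mathbf a}=f\big((X_i)_{i\in\mathbf a}\big),\qquad X_i\sim P_i,$$

where $f:[0,1]^K\to[0,1]$ is an unknown Borel function. Put $\mu_{\mathbf a}=\mathbb E\,r_{\mathbf a}$ and $\mu^*=\max_{\mathbf a}\mu_{\mathbf a}$. The regret is

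$$W(T)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{\mathbf a_t}).$$

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and

$$L=2\log(2T),\qquad D_0=\binom NK,\qquad D_1=\binom{N-1}{K-1}.$$

### 2.2 Assumptions

Write $Q\succeq P$ if $Q([x,1])\ge P([x,1])$ for all $x$.

**Assumption 1 (Symmetry).** Permuting the arguments of $f$ does not change its value.

**Assumption 2 (Stochastic dominance).** After an unknown relabeling, $P_1\succeq P_2\succeq\dots\succeq P_N$.

**Assumption 3 (Strict monotonicity).** $f$ is strictly increasing in each argument.

These are the first three assumptions of Agarwal et al. (2021a), except that we allow equal laws. The analysis uses the labeling of Assumption 2, so $[K]$ is an optimal action. Let $W^*$ be the minimax regret over all such instances, for algorithms that know $N$, $K$ and $T$.

## 3 Proposed Algorithm

The algorithm keeps a *state* $(C,A)$, consisting of a set $C$ of accepted arms and a disjoint pool $A$. Write $n=|A|$ and $k=K-|C|$. The state is *valid* if $C\subseteq[K]\subseteq C\cup A$. A *completion* is an action consisting of $C$ and $k$ arms of $A$. Let $\bar\mu(C,A)$ be the expected reward of a uniformly random completion.

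Let $h(r,r')=\mathbf 1\{r>r'\}+\frac12\mathbf 1\{r=r'\}$ be the comparison kernel of Mann and Whitney (1947). A *trial* of arm $i\in A$ makes three independent plays:

- a uniform completion containing $i$, with reward $r_1$;
- a uniform $K$-subset of $A$ containing $i$, with reward $r_2$;
- a uniform $K$-subset of $A$, with reward $r_3$.

It returns $\frac12(r_1+h(r_2,r_3))$. The last two plays omit the accepted arms, whose noise could hide differences within the pool. Define

$$m(i)=\mathbb E\,r_1,\qquad\theta(i)=\mathbb E\,h(r_2,r_3),\qquad s(i)=\tfrac12\big(m(i)+\theta(i)\big).$$

The *spread* of the state is $\gamma(C,A)=\max_{i\in A}s(i)-\min_{i\in A}s(i)$.

**Lemma 1 (Order and stability of scores).** *Let $n\ge2K$ and $k\ge1$. Both $m$ and $\theta$ are non-increasing in the arm label. If $A'\subseteq A$ and $|A'|\ge(1-\frac1{8K})n$, then $\gamma(C,A')\le2\gamma(C,A)$.*

*Proof (Outline).* A score difference is a normalized sum of non-negative terms. Shrinking the pool deletes terms and changes the normalization by at most a factor of two. See Appendix A. ∎

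**Algorithm 1: CMAB-RS.** The parameters are $0<\lambda\le\frac1{2K}$ and $\kappa\in\{0,1,K\}$. Play stops at time $T$.

1. Set $C=\emptyset$, $A=[N]$ and $\Delta=1$.
2. While $|C|<\kappa$, $|A|>1/\lambda$ and $\Delta\ge\lambda^K$, run a round of RANK. Halve $\Delta$ if the round was quiet, and otherwise reset $\Delta$ to $1$.
3. If $|C|\ge\kappa$ or $|A|\le1/\lambda$, run SCAN on the completions of $(C,A)$.
4. Otherwise, *commit* to playing uniformly random completions.

### 3.1 RANK

For each $i\in A$, let $\hat s(i)$ be the average of $\lceil L/\Delta^2\rceil$ fresh trials. Let $\hat s_{(j)}$ be the $j$-th largest estimate.

- Move $i$ from $A$ to $C$ if $\hat s(i)>\hat s_{(k+1)}+2\Delta$.
- Delete $i$ from $A$ if $\hat s(i)<\hat s_{(k)}-2\Delta$.

The round is *quiet* if it accepts no arm and deletes at most $n/(8K)$ arms. A round takes at most $6nL/\Delta^2$ steps.

### 3.2 SCAN

Set $\ell=0$. In pass $p=1,2,\dots$, visit each completion in turn. During a visit, let $\hat\mu_t$ be the mean of its first $t$ rewards. End the visit when $t=4^p$ or $\hat\mu_t+\sqrt{L/t}<\ell$. Then replace $\ell$ by $\max\{\ell,\hat\mu_t-\sqrt{L/t}\}$.

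### 3.3 Complexity of CMAB-RS

RANK stores one estimate per arm. SCAN enumerates completions in lexicographic order and stores only the current one and $O(1)$ numbers. The total storage is $O(N)$ numbers. With linear-time selection in RANK, the amortized work per step is $O(K)$.

## 4 Regret Analysis

### 4.1 Bounds on exploitation regret and exploration time

Let $Q\succeq P$. Their left-continuous quantile functions, $y$ for $Q$ and $x$ for $P$, satisfy $x\le y$ on $(0,1)$. Write $u\sim u'$ if

$$\max\{x(u),x(u')\}<\min\{y(u),y(u')\}.$$

The *overlap* $w(P,Q)$ is the area of $\{(u,u'):u\sim u'\}$.

**Lemma 2 (Overlap bounds interaction).** *Let $\phi:[0,1]^2\to[0,1]$ be Borel and non-decreasing. Write $\phi(P,Q)$ for its mean under $P\otimes Q$. Then*

$$\phi(Q,Q)-\phi(P,Q)-\phi(Q,P)+\phi(P,P)\le2w(P,Q).$$

*Proof (Outline).* Reduce to indicators, and consider the set on which both upgrades are needed. Each of its rows and columns consists of mutually overlapping points. See Appendix B. ∎

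Let $i^+$ and $i^-$ be the best and worst arms of the pool.

**Lemma 3 (Comparisons detect overlap).** *Let $n\ge2K$, $Q=P_{i^+}$ and $P=\frac1n\sum_{i\in A}P_i$. Then*

$$w(P,Q)\le225\big(\theta(i^+)-\theta(i^-)\big)^{1/K}+675K^3/n.$$

*Proof (Outline).* We find disjoint quantile blocks, on each of which every value of $y$ exceeds every value of $x$. With probability at least $(w/25)^K$, two random actions use the same block in each position. On that event, upgrading a random position gains $\Omega(1/K)$ in the comparison, whatever $f$ is. See Appendix C. ∎

**Lemma 4 (Small spread gives small regret).** *For a valid state with $n\ge2K$ and $k\ge1$,*

$$\mu^*-\bar\mu(C,A)=O\big(K^2\gamma(C,A)^{1/K}+K^5/n\big).$$

*Proof.* Take $P$ and $Q$ as in Lemma 3. Let $\nu_j$ be the mean of $f$ on independent arguments consisting of the arms of $C$, $j$ draws from $Q$, and $k-j$ draws from $P$. Validity gives $\mu^*\le\nu_k$.

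By symmetry and Lemma 2, $\nu_{j+2}-2\nu_{j+1}+\nu_j\le2w$. Summing twice,

$$\nu_k-\nu_0\le k(\nu_1-\nu_0)+k(k-1)w.$$

A draw from $P$ is the outcome of a uniformly chosen arm of $A$. Bounding the probability of a repeated arm shows that $|\nu_0-\bar\mu|$ and $|\nu_1-m(i^+)|$ are at most $\binom k2/n$. Also $\bar\mu=\frac1n\sum_im(i)\ge m(i^-)$. Hence

$$\mu^*-\bar\mu\le K\big(m(i^+)-m(i^-)\big)+K^2w+2K^3/n.$$

By Lemma 1, both $m(i^+)-m(i^-)$ and $\theta(i^+)-\theta(i^-)$ are at most $2\gamma$. Lemma 3 and $\gamma\le1$ finish the proof. ∎

**Lemma 5 (Exploration).**

*(a) With probability at least $1-1/T$, every state is valid, and $\gamma(C,A)\le24\Delta$ whenever a round or the commit phase begins.*

*(b) For every $p\ge1$, the sum of $n\Delta^{-p}$ over all rounds is at most $18KN\lambda^{-Kp}$.*

**Lemma 6 (Regret of SCAN).** *On a valid state with $D$ completions, SCAN has regret at most $7L\sqrt{DT}+1$.*

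*Proof of Lemmas 5 and 6 (Outline).* Both use Hoeffding's inequality. Each reset of $\Delta$ follows an acceptance or a geometric decrease of the pool. See Appendix D. ∎

### 4.2 Main Result

The next lemma supplies the lower bounds.

**Lemma 7 (Two hard families).** *Even if $f$ is revealed to the agent,*

$$W^*=\Omega\Big(K^{-5/2}\min\big\{T,\ N^{\frac1{2K}}T^{1-\frac1{2K}},\ \sqrt{D_0T}\big\}\Big),\tag{1}$$

$$W^*=\Omega\Big(K^{-5/2}\min\big\{T,\ N^{\frac1{2K+1}}T^{\frac{2K}{2K+1}},\ \sqrt{D_1T}\big\}\Big).\tag{2}$$

*Proof (Outline).* The first family hides $K$ good arms, each barely detectable unless all are played together. The second hides $K-1$ good arms and adds one excellent but noisy arm. Its noise conceals individual good arms, and omitting it is expensive. See Appendix E. ∎

**Theorem 8.** *For $2\le K<N$ and $T\ge1$, let*

$$\rho=\min\Big\{T,\ \ N^{\frac1{2K+1}}T^{\frac{2K}{2K+1}},\ \ \sqrt{D_1T}+N^{\frac1{2K}}T^{1-\frac1{2K}},\ \ \sqrt{D_0T}\Big\}.$$

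*Under Assumptions 1–3,*

$$\Omega\big(K^{-5/2}\rho\big)\le W^*\le O\big(K^5\log^2(2T)\,\rho\big).$$

*CMAB-RS attains the upper bound with parameters that depend only on $N$, $K$ and $T$.*

*Proof (Outline).* The choices $\kappa=K$, $1$ and $0$ give the last three terms of $\rho$. Lemma 7 matches their minimum.

*(Detailed Steps).* The bound $W(T)\le T$ is trivial. For $\kappa=0$, Lemma 6 gives $W(T)=O(L\sqrt{D_0T})$.

Both choices of $\lambda$ below satisfy $\lambda^{K+2}\ge1/T$, so $\sqrt{\lambda^{-K}T}\le\lambda T$. We may assume $\lambda\le\frac1{2K}$, since otherwise $T\le2K\lambda T$ already gives the claimed bound. The failure event of Lemma 5(a) costs $O(1)$.

*After the loop.* If the algorithm commits, then $\gamma\le24\lambda^K$ and $n>1/\lambda$. By Lemma 4, each step costs $O(K^5\lambda)$. If it runs SCAN, there are at most $\max\{\lambda^{-K},\binom{N-\kappa}{K-\kappa}\}$ completions. The regret after the loop is therefore

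$$O\Big((K^5+L)\lambda T+L\sqrt{\tbinom{N-\kappa}{K-\kappa}T}\Big).\tag{3}$$

*The case $\kappa=K$.* Take $\lambda=(KNL/T)^{1/(2K+1)}$. By Lemma 5(b) with $p=2$, the loop lasts at most $108KNL\lambda^{-2K}=108\lambda T$ steps. Adding (3) gives the second term of $\rho$.

*The case $\kappa=1$.* Take $\lambda=(KNL/T)^{1/(2K)}$. Here $C=\emptyset$ throughout the loop. Averaged over $i\in A$, each play of a trial is a uniform $K$-subset of $A$. So the conditional expected regret of a round is at most its full length times $\mu^*-\bar\mu(\emptyset,A)$.

In the loop, $1/n<\lambda\le\Delta^{1/K}$. Lemmas 4 and 5(a) thus bound the regret of a round by $O(K^5nL\Delta^{-2+1/K})$. By Lemma 5(b), the total is

$$O(K^6NL\lambda^{1-2K})=O(K^5\lambda T).$$

Adding (3) gives the third term of $\rho$.

*Lower bound.* If $\sqrt{D_1T}\le N^{\frac1{2K}}T^{1-\frac1{2K}}$, the minimum in (1) is at least $\rho/2$. Otherwise the minimum in (2) is. ∎

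**Corollary 9 (Identification).** *Up to a factor polynomial in $K$ and $L$, the minimax expected gap of an action recommended after $T$ plays is*

$$\min\big\{1,\ (N/T)^{1/(2K)},\ \sqrt{D_0/T}\big\}.$$

*Proof.* Recommend the action played at a uniformly random time in $(T/2,T]$. Taking $\kappa=0$ gives the third term. For the second, take $\kappa=K$ and $\lambda=(216KNL/T)^{1/(2K)}$, which we may again assume is at most $\frac1{2K}$. The loop ends by time $T/2$, and (3) applies. The lower bound is proved in Appendix E.3. ∎

### 4.3 Comparison with earlier bounds

For fixed $K$ and $T=N^\tau$, Theorem 8 gives the following rates, up to logarithmic factors.

| Range of $\tau$ | Minimax regret |
|---|---|
| $\tau\le1$ | $T$ |
| $1\le\tau\le K-\frac3{2K-1}$ | $N^{1/(2K+1)}T^{2K/(2K+1)}$ |
| $K-\frac3{2K-1}\le\tau\le K-\frac1{K-1}$ | $\sqrt{N^{K-1}T}$ |
| $K-\frac1{K-1}\le\tau\le K+1$ | $N^{1/(2K)}T^{1-1/(2K)}$ |
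| $\tau\ge K+1$ | $\sqrt{N^KT}$ |

The generic bound $\sqrt{N^KT}$ is vacuous until $\tau=K$ and becomes optimal only at $\tau=K+1$. For pairs, the minimax regret is $\tilde\Theta(\min\{T,N^{1/4}T^{3/4},N\sqrt T\})$. When a moderate bi-Lipschitz constant does exist, the bounds for CMAB-SM and DART can be much smaller than ours.

### 4.4 Discussion of the assumptions

The improvement requires both strict monotonicity and exact observation of the reward.

**Proposition 10.** *The minimax regret is $\Omega(K^{-5/2}\min\{T,\sqrt{D_0T}\})$ in either of the following variants:*

*(a) $f$ is only required to be non-decreasing;*

*(b) the agent sees only a Bernoulli variable with mean $r_{\mathbf a}$.*

The proof is in Appendix F. That appendix also shows that Lemma 7 persists with strictly ordered arms and an upper Lipschitz bound on action rewards. The slower rates are thus caused by the absence of the inverse Lipschitz bound.

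## 5 Conclusions and Future Work

For fixed $K$, ordinal assumptions alone allow a good subset to be found with a number of plays nearly linear in $N$. The exponent $K$ moves from the number of arms to the accuracy, and our lower bounds show that this price is necessary.

The factors in $K$ and $\log T$ have not been optimized. It also remains to find the rates when rewards are observed with small positive noise, between the settings of Theorem 8 and Proposition 10.

## Appendix A. Proof of Lemma 1

Let $i<j$ be arms of $A$. Actions containing both arms cancel, so

$$m(i)-m(j)=\binom{n-1}{k-1}^{-1}\sum_{|R|=k-1}\big(\mu_{C\cup R\cup\{i\}}-\mu_{C\cup R\cup\{j\}}\big),$$

$$\theta(i)-\theta(j)=\binom{n-1}{K-1}^{-1}\binom nK^{-1}\sum_{|R|=K-1}\ \sum_{|S|=K}\mathbb E\big[h(r_{R\cup\{i\}},r'_S)-h(r_{R\cup\{j\}},r'_S)\big].\tag{4}$$

Here $R\subseteq A\setminus\{i,j\}$, $S\subseteq A$, and $r'_S$ comes from an independent play. Every summand is non-negative, because $P_i\succeq P_j$ and both $f$ and $h(\cdot,r')$ are non-decreasing.

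Now let $i,j\in A'$ and $n'=|A'|$. Passing to $A'$ removes summands. It also multiplies each denominator by at most $2K$ factors of the form

$$\frac{n'-l}{n-l}\ge1-\frac{2(n-n')}n\ge1-\frac1{4K},\qquad0\le l<K.$$

Their product is at least $1/2$, so $s(i)-s(j)$ at most doubles. ∎

## Appendix B. Proof of Lemma 2

Since $\phi=\int_0^1\mathbf 1\{\phi>t\}\,dt$, we may assume that $\phi$ takes values in $\{0,1\}$. Write $x_u=x(u)$ and $y_u=y(u)$. The quantity to be bounded is the integral over $(u,v)\in(0,1)^2$ of

$$\phi(y_u,y_v)-\phi(x_u,y_v)-\phi(y_u,x_v)+\phi(x_u,x_v).$$

By monotonicity, this integrand is at most the indicator of

$$B=\{(u,v):\phi(y_u,y_v)=1,\ \phi(x_u,y_v)=\phi(y_u,x_v)=0\}.$$

Let $d(u)$ be the measure of $\{u':u'\sim u\}$, so that $\int d=w$. Suppose $(u,v)$ and $(u',v)$ lie in $B$. Then $\phi(\cdot,y_v)$ is $0$ at $x_u,x_{u'}$ and $1$ at $y_u,y_{u'}$, so $u\sim u'$. Thus, for any $(u,v)\in B$, the section of $B$ with second coordinate $v$ has measure at most $d(u)$.

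Let $B_1$ be the part of $B$ where $d(u)\le d(v)$. If its section at $v$ is non-empty, that section has measure at most $d(v)$. Hence $|B_1|\le w$. Exchanging the coordinates gives $|B\setminus B_1|\le w$. ∎

## Appendix C. Proof of Lemma 3

**Step 1: blocks.** For real $z$, let $I(z)=\{u:x(u)\le z<y(u)\}$. In terms of distribution functions, $I(z)=(F_Q(z),F_P(z)]\cap(0,1)$. It is therefore empty or an interval of positive length. Moreover, $u\sim u'$ exactly when some $I(z)$ contains both points.

The Vitali covering lemma gives a countable disjoint subfamily $I_l=I(z_l)$ such that each non-empty $I(z)$ lies in the closed concentric five-fold enlargement of some $I_l$. Call the $I_l$ *blocks*. The squares of their enlargements cover $\{u\sim u'\}$, so

$$w\le25v,\qquad\text{where }v=\sum_l|I_l|^2.$$

If $v<27K^3/n$, the lemma follows. Assume from now on that $v\ge27K^3/n$.

**Step 2: a coupling.** Independently for each $j\in[K]$, draw $U_j$ uniformly and set $X_j=x(U_j)$ and $Y_j=y(U_j)$. Then draw a label $\iota_j\in A$, equal to $i$ with probability $\frac1n\frac{dP_i}{dP}(X_j)$. The label is uniform, and $X_j\sim P_i$ given $\iota_j=i$.

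Primes denote an independent copy of all these variables. Let $\mathbf X^{j\to t}$ be $\mathbf X$ with entry $j$ replaced by $t$, and define

$$g_j=h\big(f(\mathbf X^{j\to Y_j}),f(\mathbf X')\big)-h\big(f(\mathbf X),f(\mathbf X')\big)\in[0,1].$$

Let $\mathcal D$ be the event that the unprimed labels are distinct and avoid $i^\pm$, and that the primed labels are distinct. Let $\mathcal D_j\supseteq\mathcal D$ be the same event with no condition on $\iota_j$.

Given $\mathcal D_j$, the other unprimed labels form a uniform $(K-1)$-subset of $A\setminus\{i^\pm\}$. The primed labels form a uniform $K$-subset of $A$, and $U_j$ remains uniform and independent of both groups.

By (4), $\theta(i^+)-\theta(i^-)$ equals $\frac{n-K}{n-1}$ times the expected gain in this experiment from changing the law of entry $j$ from $P_{i^-}$ to $Q$. The factor is at least $\frac12$. Since $P\succeq P_{i^-}$,

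$$\theta(i^+)-\theta(i^-)\ge\tfrac12\mathbb E[g_j\mid\mathcal D_j]\ge\tfrac12\mathbb E[g_j\mathbf 1_{\mathcal D}].\tag{5}$$

**Step 3: the gain within blocks.** Let $\mathcal E$ be the event that, for each $j$, the points $U_j$ and $U'_j$ lie in a common block. Then $\Pr(\mathcal E)=v^K$.

In this step, condition on $\mathcal E$ and on the $K$ blocks. The vectors $\mathbf X$ and $\mathbf X'$ are then independent and have the same product law. Let $\mathbf X''$ be a third independent vector with that law. By the definition of a block, $Y_j>\max\{X_j,X''_j\}$. Put

$$\Lambda=\sum_j\mathbb E\,g_j,\qquad\pi=\Pr\big(f(\mathbf X)=f(\mathbf X')\big).$$

On a tie, strict monotonicity gives $g_j=\frac12$ for all $j$. Hence $\Lambda\ge\pi$.

For a second bound, let $\Phi(\mathbf x)=\mathbb E\,h(f(\mathbf x),f(\mathbf X'))$, which is non-decreasing. Since $X_j$ and $X''_j$ are exchangeable,

$$\mathbb E\,g_j\ge\mathbb E\big(\Phi(\mathbf X^{j\to X''_j})-\Phi(\mathbf X)\big)_+=\tfrac12\mathbb E\big|\Phi(\mathbf X^{j\to X''_j})-\Phi(\mathbf X)\big|.$$

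Change $\mathbf X$ into $\mathbf X''$ one entry at a time, as in proofs of the Efron–Stein (1981) inequality. The $j$-th consecutive pair has the law of $(\mathbf X,\mathbf X^{j\to X''_j})$. The triangle inequality gives

$$\Lambda\ge\tfrac12\mathbb E|\Phi(\mathbf X'')-\Phi(\mathbf X)|.$$

The last expectation is at least the probability that $f(\mathbf X')$ lies strictly between $f(\mathbf X)$ and $f(\mathbf X'')$. These three values are exchangeable, and they are distinct with probability at least $1-3\pi$. Thus $\Lambda\ge(1-3\pi)/6$. Together with $\Lambda\ge\pi$, this gives $\Lambda\ge1/9$.

**Step 4: repeated labels.** Now condition on $\mathcal E$ only. Different positions remain independent, and each label takes any given value with probability at most $1/(nv)$. Therefore

$$\Pr(\mathcal D^c\mid\mathcal E)\le\frac{2\binom K2+2K}{nv}\le\frac{3K^2}{2nv}\le\frac1{18K}.$$

Since $0\le\sum_jg_j\le K$, Step 3 yields

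$$\sum_j\mathbb E[g_j\mathbf 1_{\mathcal D}]\ge v^K\Big(\frac19-\frac1{18}\Big).$$

Averaging (5) over $j$ gives $\theta(i^+)-\theta(i^-)\ge v^K/(36K)$. The lemma follows from $(36K)^{1/K}<9$ and $w\le25v$. ∎

## Appendix D. Proofs of Lemmas 5 and 6

**Lemma 5(a).** RANK completes at most $T$ estimates. By Hoeffding's inequality, each errs by more than $\Delta$ with conditional probability at most $2e^{-2L}$. With probability at least $1-1/T$, none does. Each empirical order statistic is then also within $\Delta$ of the corresponding true one, $s_{(j)}$.

An accepted arm has $s(i)>s_{(k+1)}$, so by Lemma 1 it has one of the $k$ smallest labels in $A$. A deleted arm has $s(i)<s_{(k)}$, so it does not. Validity is preserved.

The spread bound is trivial when $\Delta=1$. After a quiet round, all surviving estimates lie in $[\hat s_{(k)}-2\Delta,\ \hat s_{(k+1)}+2\Delta]$. The scores of the survivors, computed in the old pool, therefore differ by at most $6\Delta$. By Appendix A, each pairwise difference at most doubles in the new pool. The new spread is at most $12\Delta$, which is $24$ times the new precision.

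**Lemma 5(b).** Divide the rounds into epochs at the resets. At most $K$ epochs follow an acceptance. Every other epoch, except the first, follows a decrease of the pool by a factor $1-\frac1{8K}$ or more. The initial pool sizes of the epochs thus sum to at most $KN+8KN$. Within an epoch, $\Delta$ halves and stays at least $\lambda^K$, so $\sum\Delta^{-p}\le2\lambda^{-Kp}$. ∎

**Lemma 6.** With probability at least $1-2T^2e^{-2L}\ge1-1/T$, every running mean is within $\sqrt{L/t}$ of its expectation. Then $\ell\le\mu^*$ always, and a visit to an optimal action never ends early. Consequently at most $1+\log_4T\le L$ passes begin, and $\ell\ge\mu^*-4\sqrt L\,2^{-p}$ during pass $p$.

A visit to $\mathbf a$ of length $t$, with $2\le t\le4^p$, did not end at $t-1$. Hence

$$\mu^*-\mu_{\mathbf a}\le2\sqrt{L/(t-1)}+4\sqrt L\,2^{-p}\le7\sqrt{L/t}.$$

The final bound also holds for $t=1$. So a visit costs at most $7\sqrt{Lt}$. There are at most $DL$ visits, of total length at most $T$, and Cauchy–Schwarz completes the proof. ∎

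## Appendix E. Proof of Lemma 7

Fix $q\ge1$, and put $M=16Kq$ and $\sigma=2(K/M)^{K-1}$. Note that $K\sigma\le\frac14$. Let $c_1,\dots,c_K$ be independent integers with probabilities proportional to $e^{-|c|/M}$. Each has variance $1/(2\sinh^2\frac1{2M})\le2M^2$. Let $u_1,\dots,u_K$ be uniform on $[0,1)$, with all these variables independent.

### E.1 Packing the lattice into a line

**Lemma 11.** *There is a Borel function $G:\mathbb Z^K\times[0,1)^K\to\mathbb R$, symmetric in the $K$ positions and strictly increasing in each $u_j$, with the following properties.*

*(a) $|G(\mathbf z,\mathbf u)-G(\mathbf z,\mathbf u')|<\sigma$ for all $\mathbf z,\mathbf u,\mathbf u'$.*

*(b) $G(\mathbf z+\mathbf e_j,\mathbf u')\ge G(\mathbf z,\mathbf u)+\frac34$ for all $\mathbf z,\mathbf u,\mathbf u'$ and $j$.*

*(c) The random variable $G(\mathbf c,\mathbf u)$ has an even density $g$ and variance at most $2KM^2+1$, and $\log g$ is $(2/M)$-Lipschitz.*

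*Proof.* Let $\Sigma=\sum_jc_j$ and $p(l)=\Pr(\Sigma=l)$. Translating a subset of $\mathbb Z^K$ by $\mathbf v$ multiplies its probability by at least $e^{-\|\mathbf v\|_1/M}$. In particular, $p(l\pm1)\ge e^{-1/M}p(l)$.

We also have $\sum_{t\in\mathbb Z}e^{-2|t|/M}=\coth(1/M)\ge M$. Summing over translations by multiples of $\mathbf e_1-\mathbf e_2$ gives the first bound below. Summing over integer combinations of the $K-1$ vectors $\mathbf e_j-\mathbf e_K$ gives the second:

$$\Pr(c_1=t,\ \Sigma=l)\le\frac{p(l)}M,\qquad\Pr(\mathbf c=\mathbf z)\le\frac{p(\sum_jz_j)}{M^{K-1}}.\tag{6}$$

Let $g$ be the piecewise linear interpolation of $p$, and let $\Gamma$ be its distribution function. This is the density of $\Sigma$ plus an independent triangular variable on $[-1,1]$. It has the properties listed in (c), since $|g'/g|\le e^{1/M}-1\le2/M$ almost everywhere. Moreover,

$$\Gamma(l-1)\le\Pr(\Sigma<l)\le\Pr(\Sigma\le l)\le\Gamma(l+1).\tag{7}$$

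A *cell* is an orbit of $\mathbb Z^K$ under permutations. Order the cells by their sum, then by their maximum, and then arbitrarily. Let $\omega(\mathbf z)$ be the probability of the cell of $\mathbf z$, and let $\alpha(\mathbf z)$ be the total probability of earlier cells. With $\Psi$ the distribution function of a sum of $K$ independent uniforms, define

$$G(\mathbf z,\mathbf u)=\Gamma^{-1}\Big(\alpha(\mathbf z)+\omega(\mathbf z)\,\Psi\big(\textstyle\sum_ju_j\big)\Big).$$

The intervals $[\alpha,\alpha+\omega)$ are disjoint and have total length one. At the random point $(\mathbf c,\mathbf u)$, the argument of $\Gamma^{-1}$ is therefore uniform. This proves (c).

Fix $\mathbf z$ with sum $l$ and maximum $t$. By (7), the values of $G$ at $\mathbf z$ and $\mathbf z+\mathbf e_j$ lie in $[l-1,l+2]$. On this interval, $g$ is within a factor $e^{2/M}$ of $p(l)$. By (6),

$$\omega(\mathbf z)\le K!\,M^{1-K}p(l)\le(K/M)^{K-1}p(l).$$

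Since $e^{2/M}<2$, this proves (a).

The cells strictly between those of $\mathbf z$ and $\mathbf z+\mathbf e_j$ include all cells with sum $l$ and maximum above $t$. They also include all cells with sum $l+1$ and maximum below $t$. The latter contain the translate of $\{\Sigma=l,\ \max\mathbf c\le t-2\}$ by $\mathbf e_1$. By (6), the intermediate cells have total probability at least

$$e^{-1/M}\Big(p(l)-\Pr\big(\Sigma=l,\ \max\mathbf c\in\{t-1,t\}\big)\Big)\ge e^{-1/M}\Big(1-\frac{2K}M\Big)p(l).$$

The difference in (b) is thus at least $\frac78e^{-3/M}>\frac34$. ∎

### E.2 The reward function and the arms

Let $\psi(t)=1/(1+e^{-t/(\sqrt KM)})$. Give a point $x\in[0,1]$ type $0,1,2,3$ or $4$ according as it lies in $\{0\}$, $(0,\frac12)$, $\{\frac12\}$, $(\frac12,1)$ or $\{1\}$.

A point of type 1 is uniquely $\frac12\psi(2c+b+u)$ with $c\in\mathbb Z$, $b\in\{0,1\}$ and $u\in[0,1)$. These points are ordered lexicographically in $(c,b,u)$. A point of type 3 is uniquely $\frac12+\frac12\psi(\xi)$ with $\xi\in\mathbb R$.

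If all $K$ arguments have type 1, put $\varphi=\psi(F_0)$, where

$$F_0=G(\mathbf c,\mathbf u)+\sigma\sum_jb_j+\tfrac12\prod_jb_j.$$

If one argument has type 3 and the other $K-1$ have type 1, put $\varphi=\psi(F_1)$, where

$$F_1=\xi+\sum_j\Big(c_j+\frac\sigma T(b_j+u_j)\Big)+\tfrac12\prod_jb_j,$$

and $j$ ranges over the type-1 arguments. In all other cases, put $\varphi=(1+\sum_jx_j)/(K+2)$. Finally, let

$$f(\mathbf x)=\frac{(\text{sum of the types of }x_1,\dots,x_K)+\varphi(\mathbf x)}{4K+1}.$$

This function is symmetric. Since $0<\varphi<1$, raising a type raises $f$. For fixed types, we check that $F_0$ is strictly increasing:

- Raising $u_j$ raises $G$.
- Raising $b_j$, with any change in $u_j$, raises $F_0$ by Lemma 11(a).
- Raising $c_j$, with any changes in $b_j$ and $u_j$, raises $F_0$ by at least $\frac34-\sigma-\frac12>0$.

Likewise, $F_1$ strictly increases with $\xi$ and with $b_j+u_j$, and raising $c_j$ gains at least $1-2\sigma-\frac12>0$. So Assumption 3 holds.

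An *ordinary* arm has type 1, with $(c,u)$ distributed as above and $b$ fixed. It is *marked* if $b=1$. A *star* has type 3, with $\xi$ drawn from $g$. A star dominates a marked arm, which dominates an unmarked one. So Assumption 2 holds.

For an action with at most one star, the reward is a known strictly increasing function of $Z+\beta$. Here $Z$ is the value of $F_0$ or $F_1$ with all $b_j=0$, and the marks determine the constant $\beta\in[0,1]$. In both cases $\mathbb EZ^2\le4KM^2$. The log-density of $Z$ is $(2/M)$-Lipschitz, because convolution preserves this property. We need two consequences.

*Information.* If two densities have log-ratio at most $\delta\le1$ in absolute value, their Kullback–Leibler divergence is at most $\delta(e^\delta-1)\le2\delta^2$. Hence

$$\mathrm{KL}(Z\,\|\,Z+\beta)\le8\beta^2/M^2.\tag{8}$$

*Reward.* We have $|Z|\le4\sqrt KM$ with probability at least $\frac34$, and $\psi'(t)=\Omega(1/(\sqrt KM))$ for $|t|\le5\sqrt KM$. Raising $\beta$ by at least $\frac12$ therefore raises the expected reward by

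$$\Omega\big(K^{-3/2}/M\big)=\Omega\big(K^{-5/2}/q\big).\tag{9}$$

### E.3 The first family

We use the averaging argument of Auer et al. (2002). All arms are ordinary, and a uniformly random $K$-set $H$ is marked. Fix an algorithm. Let $\mathbb P_H$ be the law of its history, and let $\mathbb P_\emptyset$ be that law when no arm is marked.

For an action $\mathbf a$, we have $\beta=\sigma|\mathbf a\cap H|+\frac12\mathbf 1\{\mathbf a=H\}$. Thus

$$\beta^2\le2K\sigma^2|\mathbf a\cap H|+\tfrac12\mathbf 1\{\mathbf a=H\}.$$

The average of $|\mathbf a\cap H|$ over $H$ is $K^2/N$. By (8), the average divergence of one play is at most

$$\frac{16K^3\sigma^2}{NM^2}+\frac4{D_0M^2}\le\frac1{64Nq^{2K}}+\frac1{64D_0q^2}.\tag{10}$$

Choose $q=\max\{1,(T/N)^{1/(2K)},\sqrt{T/D_0}\}$. By the chain rule, $\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_H)$ averages to at most $1/8$. By Pinsker's and Jensen's inequalities, the total variation distance averages to at most $1/4$.

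At each time, the average of $\mathbb P_H(\mathbf a_t=H)$ is therefore at most $1/D_0+1/4\le3/4$. Every action other than $H$ has gap at least (9). The average regret is $\Omega(K^{-5/2}T/q)$, which proves (1).

The same argument applies to a recommended action and proves the lower bound in Corollary 9.

### E.4 The second family

Now one known arm is a star, and a uniformly random $(K-1)$-set $H$ of the ordinary arms is marked. The optimal action consists of $H$ and the star. Every other action containing the star has gap at least (9). An action without the star has gap at least $1/(4K+1)$, even when no arm is marked.

Choose $q=\max\{1,(T/N)^{1/(2K+1)},\sqrt{T/D_1}\}$. Let $T_0$ be the expected number of plays without the star under $\mathbb P_\emptyset$.

If $T_0\ge Nq^{2K}$, then $T_0\ge T/q$. The regret on the unmarked instance is then at least $T/((4K+1)q)$.

Suppose instead that $T_0<Nq^{2K}$. A play without the star has $\beta=\sigma|\mathbf a\cap H|$. A play with the star has $\beta=\frac\sigma T|\mathbf a\cap H|+\frac12\mathbf 1\{H\subseteq\mathbf a\}$. The average of $|\mathbf a\cap H|$ is still at most $K^2/N$. The calculation in (10) bounds the average divergence of the history by

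$$\frac{T_0+1/T}{64Nq^{2K}}+\frac T{64D_1q^2}\le\frac18.$$

Since $D_1\ge2$, the argument of E.3 again gives regret $\Omega(K^{-5/2}T/q)$. This proves (2).

In both families $f$ does not depend on $H$, so it may be revealed to the agent. ∎

## Appendix F. Variants of the Assumptions

**Proof of Proposition 10.** In both parts, take $q=\max\{1,\sqrt{T/D_0}\}$.

(a) In the first family, replace $F_0$ by $\sum_jc_j+\prod_jb_j$, which is non-decreasing. Only the action $H$ now has a different reward law, obtained by shifting $\Sigma$ by one. Its divergence is at most $2/M^2$, and (9) still holds. The argument of E.3 applies without the first term of (10).

(b) Take deterministic arms $X_i=\mathbf 1\{i\in H\}$ and

$$f(\mathbf x)=\frac13+\frac1{16q}\prod_jx_j+\delta\sum_jx_j.$$

As $\delta\downarrow0$, the divergence of the feedback tends to zero for $\mathbf a\ne H$. For $\mathbf a=H$, its limit is at most $9/(512q^2)$. For small enough $\delta>0$, the argument of E.3 gives regret $\Omega(T/q)$. ∎

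**Strictly ordered arms.** In Appendix E, let the bit $b$ of each ordinary arm be Bernoulli, with distinct parameters within $\delta$ of their original values. The arms are then strictly ordered. The law of the history changes by at most $KT\delta$ in total variation, and each expected reward changes by at most $K\delta$. Taking $\delta$ small preserves Lemma 7.

**An upper Lipschitz bound.** Raising such a Bernoulli parameter by $\eta$ raises the arm's mean by $\Omega(\eta/(\sqrt KM))$. It raises the expected reward of any action by at most $\eta\max\psi'\le\eta/(\sqrt KM)$. The star's mean exceeds every ordinary mean by at least $1/4$. Hence, on the hard instances, $|\mu_{\mathbf a}-\mu_{\mathbf a'}|$ is at most an absolute constant times the $\ell_1$ distance between the two vectors of arm means, under any matching of their entries.
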